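\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\LKS}{\mathbf{LKS}_s}

\title{Proof Schemata without Index Arithmetic\\ and the Weak Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{proof schema} is a recursively specified sequence of \textbf{LK}-proofs. The infinitary pigeonhole principle has a short proof schema whose indices are built from zero and successor. Cerna's analysis of this schema returns the finite pigeonhole principle as its Herbrand sequent. We show that schemata of the same kind cannot prove this sequent, even when polynomially many instances are added: for no $k$ do they prove the principle with $(n+2)^k$ pigeons and $n+1$ holes. The schemata may use arbitrary cuts, any number of parameters, the order on indices, and predicates defined one at a time by primitive recursion with fixed parameters, such as iterated connectives and parity. They may not use recursively defined functions, such as addition. The proof constructs a model of induction, for all formulas of this language, in which an initial segment $[0,n]$ with $n>0$ is in definable bijection with its own square. The unprovability extends to bounds of arbitrarily fast growth, when these are axiomatized by their values, monotonicity and constant lower bounds on their increments.
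\end{abstract}

\section{Introduction}

Gentzen's \emph{Hauptsatz}~\cite{Gen} allows a proof of a prenex sequent to be separated into a propositional part and a quantifier part. The \emph{Herbrand sequent} between the two lists the instances on which the proof depends. Proof analysis uses it to replace an argument about infinite objects by a finite combinatorial statement. The CERES method~\cite{BL} obtains it by refuting a clause set attached to the cuts.

Induction obstructs this procedure. Dunchev, Leitsch, Rukhaia and Weller~\cite{DLRW} therefore represented inductive arguments as \emph{proof schemata} in their \textbf{LKS}-calculus. A successful run of their schematic CERES method describes a whole sequence of Herbrand sequents. The formalism for the required refutations has since been enlarged several times~\cite{Cer,CLL,LL}.

A central test case is the \emph{Non-injectivity Assertion} (NiA): a function from $\N$ to $\{0,\dots,n\}$ repeats a value. Its proof schema is a simple induction with $\Pi_2$ cuts and uses no arithmetic on indices. To analyse it, Cerna~\cite{Cer} introduced a new kind of recursion, over \emph{carriage return lists}. The Herbrand sequent he obtained is the pigeonhole principle with $n+2$ pigeons and $n+1$ holes. Cerna and Leitsch~\cite{CL} took the difficulties with this example as a sign that the output of schematic cut elimination needs a richer language than its input.

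There are two ways in which one might hope to avoid that conclusion. The obstacle could lie in resolution, and disappear when the Herbrand sequent is proved with arbitrary lemmas. Or it could lie in the economy of this Herbrand sequent, and disappear when many more instances are taken.

We show that neither helps in the calculus $\LKS$ of schemata over successor. This calculus contains the NiA-schema. It permits arbitrary cuts, quantification over indices, and the usual primitive recursive definitions of predicates, but no recursive definitions of functions. Our main result, Thm.~\ref{thm:model}, is that induction for all its formulas is consistent with the statement
\[
n>0\ \text{ and }\ p\colon[0,n]\times[0,n]\to[0,n]\text{ is a bijection.}
\]
Consequently $\LKS$ proves the pigeonhole principle for infinitely many pigeons, but not for $(n+2)^k$ pigeons, whatever $k$ is (Thm.~\ref{thm:poly}). A faster-growing bound does not help either, if it is specified only by its values, monotonicity and constant lower bounds on its increments (Thm.~\ref{thm:fast}).

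The closest earlier results concern principles with few surplus pigeons. Ajtai~\cite{Ajt} constructed a model of bounded induction, with addition and multiplication, in which $n+1$ pigeons fit into $n$ holes. The corresponding propositional lower bounds reach $(1+1/\mathrm{polylog}\,n)n$ pigeons~\cite{BBPRS}. Meir~\cite{Meir} constructed a definably complete ordered structure with a definable injective, non-surjective self-map of a closed, bounded, discrete set.

For $n^2$ pigeons the situation is different. Paris, Wilkie and Woods~\cite{PWW} proved this \emph{weak} pigeonhole principle by bounded induction, using addition, multiplication and a mild growth axiom; see also~\cite{Ats}. Arteche~\cite{Art} reports a recent, unverified claim that the growth axiom can be dropped. Our countermodel makes essential use of the absence of arithmetic. We know of no earlier model of induction for all formulas with a pairing function on a bounded segment.

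The idea is as follows. A lexicographic product of long finite orders is again a long finite order, and formulas about order cannot compare the lengths of two long disjoint intervals. We cut $[0,n]$ into finitely many intervals and declare each to be a sum of products of others. These declarations are necessarily circular, but we arrange that every cycle is long. Any small set of them can then be satisfied by finite orders. The main step splits a formula into cases, each using a number of declarations that is bounded in terms of the formula alone. Identifying the levels of a tower in this way was suggested by Specker's typical ambiguity~\cite{Spe}. The case analysis is akin to Mal'cev's treatment of locally free algebras~\cite{Mal}.

Sec.~\ref{sec:calc} defines the calculus and its models, and Sec.~\ref{sec:nia} presents NiA and its Herbrand sequents. Sec.~\ref{sec:constr} constructs the pairing functions, and Sec.~\ref{sec:ind} verifies induction. Sec.~\ref{sec:unprov} derives the unprovability results, and Sec.~\ref{sec:concl} discusses their limits. One standard lemma is proved in the appendix.

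\section{The \textbf{LKS}-calculus over Successor}\label{sec:calc}

\subsection{Schematic language and proof schemata}

There are two sorts with equality, the index sort $\omega$ and the individual sort $\iota$. On $\omega$ we have $0,s,<$. On $\iota$ we have $0,s,<,\le,\max$. Further uninterpreted function and predicate symbols of any type are permitted. Schematic variable symbols are treated as uninterpreted function symbols. Quantifiers may range over either sort. There are no defined function symbols.

\begin{definition}[Defined predicate]\label{def:pred}
A defined predicate symbol $\hat P$ is introduced by rules
\[
\hat P(0,\bar x)\Leftrightarrow A(\bar x),\qquad
\hat P(s(y),\bar x)\Leftrightarrow B\bigl(y,\bar x,\hat P(y,\bar x)\bigr).
\]
The formulas $A$ and $B$ may contain quantifiers and previously defined symbols. The symbol $\hat P$ occurs on the right only in the displayed atom, whose variables are not bound in $B$.
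\end{definition}

This is the recursion format of~\cite[Def.~2.16]{LL}, with quantifiers allowed. It includes iterated $\bigvee$ and $\bigwedge$, and also iterated exclusive or. We write $\oplus$ for exclusive or.

\begin{definition}[$\LKS$-calculus]
The rules are those of two-sorted \textbf{LK}, including cut, together with replacement according to the rules of Def.~\ref{def:pred}. Besides logical and equality axioms, the initial sequents are all instances of
\begin{enumerate}
\item sequents in $0,s,<,=$ over $\omega$ that are true in $\N$;
\item sequents in $0,s,<,\le,\max,=$ over $\iota$ that hold in every linear order with least element $0$ and immediate successor function $s$.
\end{enumerate}
A \emph{proof schema} is a list of proof symbols $\psi_1,\dots,\psi_\alpha$. Each $\psi_\beta$ has an end-sequent $S_\beta(n,\bar x)$, a derivation of $S_\beta(0,\bar x)$, and a derivation of $S_\beta(s(y),\bar x)$. Both derivations may have as leaves \emph{links} $S_\gamma(a,\bar b)$ with $\gamma>\beta$. The second may also have links $S_\beta(y,\bar b)$. Here $\bar x$ are variables and $\bar b$ are terms of either sort, and $a$ is an $\omega$-term. The parameter $y$ is not used as an eigenvariable. The schema proves $S_1$.
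\end{definition}

\subsection{Models of induction}

A \emph{discrete order} is a linear order with a least element $0$, in which every element has an immediate successor and every non-zero element has an immediate predecessor. A \emph{parity counter} for a relation $R(z,\bar y)$ on a discrete order is a relation $C$ such that
\[
\neg C(0,\bar y)\qquad\text{and}\qquad
C(s(z),\bar y)\Leftrightarrow C(z,\bar y)\oplus R(z,\bar y).
\]

\begin{definition}[Admissible class]
A class $\D$ of relations on a discrete order $G$ is \emph{admissible} if
\begin{enumerate}
\item it contains $<$ and is closed under first-order definitions with parameters;
\item every non-empty subset of $G$ in $\D$ has a least element;
\item every relation in $\D$ has a parity counter in $\D$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sound}
Let $\D$ be admissible on $G$. Interpret $\omega$ as $G$ and $\iota$ as a power $G^k$. Suppose that all symbols other than the defined predicates have graphs in $\D$, and that the initial sequents hold. Then the defined predicates have interpretations in $\D$ that satisfy their rules, and induction holds for all formulas. Moreover, the end-sequent of every proof schema holds for all values of its variables.
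\end{lemma}

\begin{proof}
We interpret the defined symbols in their order of introduction. Consider Def.~\ref{def:pred} and suppress $\bar x$. Put $B_0(y)=B(y,\bot)$ and $B_1(y)=B(y,\top)$. Call $y$ a \emph{reset} if $B_0(y)\Leftrightarrow B_1(y)$, and a \emph{flip} if $B_0(y)\wedge\neg B_1(y)$. At any other $y$ the recursion leaves the truth value unchanged.

If there is a reset below $y$, there is a greatest one. Indeed, take the predecessor of the least $w$ for which $[w,y)$ contains no reset. Let $C\in\D$ be a parity counter for the flips, and set
\[
\hat P(y)\ :\Leftrightarrow\
\begin{cases}
B_0(z)\oplus C(z)\oplus C(y)&\text{if $z$ is the greatest reset below $y$,}\\
A\oplus C(y)&\text{if there is no reset below $y$.}
\end{cases}
\]
This relation is in $\D$, and $\hat P(0)\Leftrightarrow A$. If $y$ is a reset, then $\hat P(s(y))\Leftrightarrow B_0(y)$. Otherwise $\hat P(s(y))$ differs from $\hat P(y)$ exactly when $y$ is a flip. So the rules hold.

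Every formula now defines a relation in $\D$, and induction follows by considering a least counterexample. Finally, the universal closures of $S_\alpha,\dots,S_1$ hold in this order, each by induction on $n$ in $\forall\bar x\,S_\beta(n,\bar x)$. A link to a later symbol is already known to be true. A link to $\psi_\beta$ is an instance of the induction hypothesis.
\end{proof}

\subsection{Order with congruences}

Let $L_0$ consist of $0,s,<$ and the unary predicates $x\equiv c\pmod m$, for all $m\ge1$ and all $c$. We use the following standard facts, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:base}
\begin{enumerate}
\item[(a)] Let $G$ be a discrete order and let $\rho\colon G\to\Z$ satisfy $\rho(0)=0$ and $\rho(s(x))=\rho(x)+1$. Read $x\equiv c\pmod m$ as $\rho(x)\equiv c\pmod m$. Then $G$ and $\N$ satisfy the same $L_0$-sentences.
\item[(b)] For every $L_0$-formula $\varphi(\bar z,\bar y)$ there is an $L_0$-formula in $\bar y,w$ which says, in $\N$, that the number of tuples $\bar z$ with entries at most $w$ that satisfy $\varphi$ is odd.
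\end{enumerate}
\end{lemma}

Every discrete order carries a map $\rho$ as in (a). Hence it satisfies the initial sequents for $\omega$.

\section{The NiA-schema and its Herbrand Sequents}\label{sec:nia}

Let $f\colon\iota\to\omega$ be uninterpreted. The NiA sequent is
\[
\forall x\bigvee_{c=0}^{n}f(x)=c\ \vdash\ \exists x\exists y\,\bigl(x<y\wedge f(x)=f(y)\bigr).
\]
The schema of~\cite[Sec.~4]{Cer} shows, by induction on $j$, that the succedent follows from
\[
\forall x\exists y\,\Bigl(x\le y\wedge\bigvee_{c=0}^{j}f(y)=c\Bigr).
\]
In the induction step, either the greatest value occurs arbitrarily far out, and hence twice, or the smaller values do. This is an $\LKS$-schema.

For the finite forms, fix $k\ge1$ and an uninterpreted symbol $t\colon\omega^k\to\iota$ that names the pigeons. Let $\bar\imath,\bar\jmath$ range over $[0,n+1]^k$, and let $\prec$ be the lexicographic order. Using nested iterated connectives, define $H_k(n)$ to be
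\[
\bigwedge_{\bar\imath\prec\bar\jmath}t(\bar\imath)<t(\bar\jmath),\quad
\bigwedge_{\bar\imath}\bigvee_{c=0}^{n}f(t(\bar\imath))=c
\ \vdash\
\bigvee_{\bar\imath\prec\bar\jmath}
\bigl(t(\bar\imath)<t(\bar\jmath)\wedge f(t(\bar\imath))=f(t(\bar\jmath))\bigr).
\]
Every numerical instance is valid, since it has $(n+2)^k$ pigeons and $n+1$ holes. Substituting increasing terms for the $t(\bar\imath)$ makes the first hypothesis derivable and gives a Herbrand sequent of NiA. The sequent extracted in~\cite{Cer} is the case $k=1$, with
\begin{equation}\label{eq:m}
t(0)=0,\qquad t(s(i))=\max\bigl(s(t(i)),t(i)\bigr).
\end{equation}

\section{Construction of the Pairing Functions}\label{sec:constr}

For every $N\ge1$ we construct a discrete order $G_N$ with a pairing function on an initial segment. Each fixed instance of induction will hold once $N$ is large.

\subsection{An operation without short cycles}

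Given $h\colon V\times V\to V$, call $i$ and $j$ \emph{children} of $h(i,j)$. A \emph{cycle of length $q$} is a sequence $v_0,\dots,v_q=v_0$ in which each $v_{a+1}$ is a child of $v_a$.

The next lemma is essentially known. Anbalagan et al.~\cite{AHLNVW} derived from a theorem of Haight~\cite{Hai} that there are digraphs of arbitrarily large girth in which every two vertices have a common dominator. We give a direct proof of the form we need.

\begin{lemma}\label{lem:girth}
There are a finite non-empty set $V$ and a surjection $h\colon V\times V\to V$ with no cycle of length $1,\dots,N$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the finite set of purely periodic binary sequences $\sigma=\sigma_0\sigma_1\cdots$ with a period at most $N$. The shift $\sigma\mapsto\sigma'=\sigma_1\sigma_2\cdots$ permutes $\Sigma$. Let $V$ consist of all maps $\Sigma\to\Z/(N+1)\Z$, and put
\[
h(w_0,w_1)(\sigma)=w_{\sigma_0}(\sigma')+1.
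\]
Given $v$, define $w$ by $w(\sigma')=v(\sigma)-1$. Then $h(w,w)=v$, so $h$ is surjective.

Suppose that $v_0,\dots,v_q$ is a cycle with $1\le q\le N$. Choose $c_a\in\{0,1\}$ so that $v_a$ is a value of $h$ with $v_{a+1}$ in argument position $c_a$. Let $\sigma$ repeat the word $c_0\cdots c_{q-1}$. Applying the definition of $h$ a total of $q$ times gives $v_0(\sigma)=v_q(\sigma)+q$. This contradicts $v_0=v_q$.
\end{proof}

Fix such $V$ and $h$, and fix arbitrary linear orders on $V$ and on $V^2$.

\subsection{Segments}

\begin{definition}[Segment]
A \emph{segment} is a linear order $A$ with both endpoints and a map $\rho\colon A\to\Z$ such that
\begin{enumerate}
\item $\rho(\min A)=0$ and $\rho(\max A)=-1$;
\item every $x\ne\max A$ has an immediate successor, whose $\rho$-value is $\rho(x)+1$;
\item every $x\ne\min A$ has an immediate predecessor.
\end{enumerate}
An \emph{embedding} of segments preserves $<$, both endpoints, successor and $\rho$.
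\end{definition}

A segment behaves like a long finite order whose length is divisible by every positive integer. The order
\[
Z=(0<1<2<\cdots\ \cdots<-2<-1),
\]
with $\rho$ the identity, is a segment. It embeds into every segment, by counting from the two ends.

A non-empty finite ordered sum of segments is a segment. So is the lexicographic product $A\times B$, with the first coordinate dominant and $\rho(a,b)=\rho(b)$. In both cases $\rho$ passes from $-1$ to $0$ at each junction. Sums and products of embeddings are embeddings, and the direct limit of a sequence of embeddings is a segment.

\begin{lemma}\label{lem:fix}
There are segments $M_v$, for $v\in V$, and isomorphisms
\begin{equation}\label{eq:fix}
M_v\ \cong\sum_{h(i,j)=v}M_i\times M_j .
\end{equation}
\end{lemma}

\begin{proof}
We use the usual fixed-point iteration. Put
\[
M_v^0=Z,\qquad M_v^{a+1}=\sum_{h(i,j)=v}M_i^a\times M_j^a.
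\]
The sums are non-empty because $h$ is surjective. Let $e_v^0$ embed $Z$ into $M_v^1$. Let $e_v^{a+1}\colon M_v^{a+1}\to M_v^{a+2}$ act as $e_i^a\times e_j^a$ on the summand $(i,j)$. Take $M_v$ to be the direct limit. Finite sums and products commute with these limits, which gives~\eqref{eq:fix}.
\end{proof}

Let $M=\sum_{v\in V}M_v$. Let $G_N$ be $M$ followed by a copy $B_\infty$ of $\N$, on which $\rho$ is the identity. By Lem.~\ref{lem:base}(a), $G_N$ satisfies the same $L_0$-sentences as $\N$.

Write $B_{(i,j)}$ for the interval of $M_{h(i,j)}$ that corresponds to $M_i\times M_j$ in~\eqref{eq:fix}. The \emph{blocks} $B_\tau$, for $\tau\in V^2\cup\{\infty\}$, partition $G_N$ into finitely many intervals. The \emph{type} of an element is the index of its block. We order types as their blocks are ordered.

The isomorphisms~\eqref{eq:fix} combine into a bijection $p\colon M\times M\to M$. Write its inverse as $x\mapsto(l(x),r(x))$, and let $l$ and $r$ be the identity on $B_\infty$. We need two properties.
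\begin{enumerate}
\item[(P1)] The map $(l,r)$ is an order isomorphism from $B_{(i,j)}$ onto $M_i\times M_j$, and $\rho(x)=\rho(r(x))$.
\item[(P2)] If $x\in M$ and $u$ is a word in $l,r$ with $1\le|u|\le N$, then $x$ and $u(x)$ have different types.
\end{enumerate}
Property (P1) restates~\eqref{eq:fix}. For (P2), each application of $l$ or $r$ leads from some $M_v$ to an $M_i$ with $i$ a child of $v$. By Lem.~\ref{lem:girth}, $x$ and $u(x)$ therefore lie in different segments $M_v$, and so in different blocks.

\section{Verification of Induction}\label{sec:ind}

The number of blocks grows with $N$. We therefore need a measure of complexity that ignores case distinctions over blocks.

\begin{definition}[Depth]
A relation $R\subseteq G_N^e$ has \emph{depth at most $d$} if there is an $L_0$-formula $\varphi$, with parameters from $G_N$, such that
\[
R(x_1,\dots,x_e)\ \Leftrightarrow\
\varphi\bigl((u(x_i))_{\,1\le i\le e,\ u\in\{l,r\}^*,\ |u|\le d}\bigr).
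\]
\end{definition}

No bound is placed on the size of $\varphi$, on its quantifiers or on its parameters. In particular, it may test membership in any block. Boolean operations do not increase depth. Neither does adding, permuting, identifying or fixing variables. The order has depth $0$, and the graph of $p$ has depth at most $1$.

\subsection{Unfolding a few blocks}

Let $E\subseteq V^2$ with $|E|\le N$. Let $l_E$ and $r_E$ agree with $l$ and $r$ on the blocks whose type is in $E$, and be the identity elsewhere. Denote by $G_N[E]$ the $L_0$-structure $G_N$ expanded by $l_E$ and $r_E$.

\begin{lemma}\label{lem:local}
Let $R$ be definable with parameters in $G_N[E]$.
\begin{enumerate}
\item[(a)] $R$ has depth at most $|E|$.
\item[(b)] If $R$ is a non-empty subset of $G_N$, it has a least element.
\item[(c)] $R$ has a parity counter of depth at most $|E|$.
\end{enumerate}
\end{lemma}

\begin{proof}
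We first interpret $G_N[E]$ in the $L_0$-structure $G_N$. The \emph{unfolding} of $x$ is a binary tree with root $x$. A node $y$ has children $l(y)$ and $r(y)$ if its type is in $E$, and is a leaf otherwise. If a branch had $|E|+1$ inner nodes, two of the first $|E|+1$ would have the same type. Their distance would be at most $N$, contrary to (P2). So the unfolding has height at most $|E|$.

The \emph{shape} of $x$ is its unfolding with every node replaced by its type. Only finitely many shapes occur. Suppose that a shape $\theta$ occurs and has leaf types $\tau_1,\dots,\tau_m$. Then passing to the leaves is a bijection
\[
\{x: x\text{ has shape }\theta\}\ \longrightarrow\ B_{\tau_1}\times\dots\times B_{\tau_m}.
\]
This follows by induction on $\theta$. At a node of type $(i,j)\in E$, the two subshapes consist of elements of $M_i$ and $M_j$ respectively. By (P1), each pair of such elements is the pair of children of exactly one element of $B_{(i,j)}$.

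Thus an element is represented by a shape and a tuple of leaves. In this representation:
\begin{itemize}
\item $l_E$ and $r_E$ select a subshape and its leaves.
\item By (P1), a congruence holds of an element exactly when it holds of the last leaf.
\item By (P1), the order is lexicographic. List the nodes in preorder, recording the type of each node and, for a leaf, also its value. Then compare the two lists at their first difference.
\end{itemize}
No such list is a proper prefix of another, because the type of a node determines whether it is a leaf. For fixed shapes, all three descriptions are $L_0$-formulas in the leaves. The symbols $0$ and $s$ are definable from $<$. An existential quantifier becomes a finite disjunction over shapes, followed by quantifiers over the leaf blocks. The only parameters of this interpretation are the endpoints of the blocks.

(a) For each tuple of shapes, the definition of $R$ translates into an $L_0$-formula in the leaves. These leaves have the form $u(x_i)$ with $|u|\le|E|$. Having a given shape is a condition on the types of such terms. The disjunction over all tuples of shapes shows that $R$ has depth at most $|E|$.

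(b), (c) Keep the same finite set of shapes and the same translated formulas, but evaluate them in $\N$. For the blocks take any partition of $\N$ into non-empty intervals in the prescribed order, with $B_\infty$ last. Give the other parameters arbitrary values.

The lexicographic rule again defines a linear order on pairs of a shape and a tuple of leaves. The type $\infty$ occurs only in a one-node shape, which comes last. Hence every element has finitely many predecessors. So the set defined by the translation of $R$, if non-empty, has a least element.

Next consider the number of predecessors $z$ of $x$ that satisfy the translation of $R(z,\bar y)$. Their leaves are bounded by the maximum of the block endpoints and the leaves of $x$. Apply Lem.~\ref{lem:base}(b) to each shape of $z$ and add the results modulo $2$. For each tuple of shapes of $x,\bar y$, this gives an $L_0$-formula that expresses the parity of that number, uniformly in all parameters. Together these formulas satisfy the two conditions for a parity counter in the interpreted order.

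The existence of least elements and the two counter conditions, quantified over all choices of parameters, are $L_0$-sentences true in $\N$. They therefore hold in $G_N$. With the actual block endpoints, the interpreted order is that of $G_N$. This proves (b) and provides a parity counter for $R$. The counter is given by $L_0$-formulas in the leaves, so it has depth at most $|E|$, as in (a).
\end{proof}

\subsection{From a few blocks to all blocks}

\begin{lemma}\label{lem:split}
Let $R\subseteq G_N^e$ have depth at most $d$, where $e2^d\le N$. Then $R$ is a finite disjoint union of relations, each definable in some $G_N[E]$ with $|E|\le e2^d$.
\end{lemma}

\begin{proof}
The \emph{pattern} of $\bar x$ is the family of types of the elements $u(x_i)$ with $|u|<d$. There are finitely many patterns, and each has at most $e2^d$ entries. Fix a pattern $\pi$ and let $E$ be the set of its entries other than $\infty$. Write $u_E$ for the word $u$ with $l,r$ replaced by $l_E,r_E$.

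Suppose that $\bar x$ has pattern $\pi$. Since $l_E,r_E$ agree with $l,r$ on all types in $E\cup\{\infty\}$, induction on $|u|$ gives $u_E(x_i)=u(x_i)$ for $|u|\le d$. Conversely, suppose that the elements $u_E(x_i)$ with $|u|<d$ have the types prescribed by $\pi$. The same induction gives the same equalities, so $\bar x$ has pattern $\pi$.

Hence the set of tuples with pattern $\pi$ is definable in $G_N[E]$. On that set, $R$ is defined by replacing every $u$ by $u_E$. Splitting $R$ by patterns proves the lemma.
\end{proof}

\begin{corollary}\label{cor:closure}
Let $R(z,\bar y)\subseteq G_N^e$ have depth at most $d$, where $e2^d\le N$. Then $\exists z\,R$ has depth at most $e2^d$, and $R$ has a parity counter of depth at most $e2^d$. Every non-empty set $\{z:R(z,\bar b)\}$ has a least element.
\end{corollary}

\begin{proof}
Split $R$ by Lem.~\ref{lem:split}. The projections and sections of each piece are definable in the same $G_N[E]$ as the piece, so Lem.~\ref{lem:local} applies to them. Take the union of the projections, the exclusive or of the counters, and the minimum of the least elements. Each operation has finitely many arguments, and the first two do not increase depth.
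\end{proof}

The number of pieces depends on $N$, but the bound $e2^d$ does not. This allows us to pass to a limit.

\begin{theorem}\label{thm:model}
There are a discrete order $G$, an admissible class $\D$ on $G$, an element $n$ greater than all numerals, and a bijection
\[
p\colon[0,n]\times[0,n]\to[0,n]
\]
whose graph is in $\D$. In particular, such a bijection is consistent with the theory of $(\N,0,s,<)$, all definitions of the form in Def.~\ref{def:pred}, and induction for all formulas in $0,s,<,p$ and the defined predicates.
\end{theorem}

\begin{proof}
Let $G$ be a non-principal ultraproduct of the $G_N$. Let $n$ be represented by the maxima of the segments $M$, and $p$ by their pairing functions. Segments are infinite, so $n$ exceeds every numeral.

Let $\D$ consist of the ultraproducts of those sequences $R_N\subseteq G_N^e$ whose depth is bounded independently of $N$. It contains $<$ and the graph of $p$. It is closed under Boolean operations and under adding, permuting, identifying or fixing variables. For fixed $e$ and $d$, Cor.~\ref{cor:closure} applies to all but finitely many $N$. By \L o\'s's theorem, $\D$ is therefore closed under projection, its non-empty sets have least elements, and its relations have parity counters in $\D$.

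For the last assertion, extend $p$ by $0$ outside $[0,n]^2$ and apply Lem.~\ref{lem:sound}.
\end{proof}

\section{Unprovability of the Herbrand Sequents}\label{sec:unprov}

\subsection{Polynomially many pigeons}

\begin{theorem}\label{thm:poly}
For no $k\ge1$ does $H_k(n)$ have a proof schema in $\LKS$.
\end{theorem}

\begin{proof}
Take $G,\D,n,p$ from Thm.~\ref{thm:model}. Define an injection $F_1\colon[0,n+1]\to[0,n]$ by $F_1(x)=p(0,x)$ for $x\le n$, and $F_1(n+1)=p(1,0)$. Then
\[
F_{j+1}(\bar x,y)=p\bigl(F_j(\bar x),F_1(y)\bigr)
\]
defines injections $F_j\colon[0,n+1]^j\to[0,n]$ with graphs in $\D$.

Interpret $\iota$ as $G^k$ with the lexicographic order, so that successor acts on the last coordinate. Let $t$ be the identity on $G^k$. Let $f$ be $F_k$ on $[0,n+1]^k$, and $0$ elsewhere. Interpret any further uninterpreted symbols by constant functions and empty relations. The initial sequents hold, so Lem.~\ref{lem:sound} applies.

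By induction in this model, iterated connectives are equivalent to the corresponding bounded quantifiers. Both hypotheses of $H_k(n)$ are therefore true, while its succedent is false because $F_k$ is injective. By Lem.~\ref{lem:sound}, $H_k$ has no proof schema.
\end{proof}

For $k=1$, the interpretation of $t$ also satisfies~\eqref{eq:m}. So the theorem covers the Herbrand sequent of~\cite{Cer}, even with these two equations as axioms. NiA itself is true in the model, but every collision of $f$ involves a point outside the finite range.

\subsection{Faster-growing bounds}

Let $g\colon\N\to\N$ be strictly increasing, with $g(x+1)-g(x)\to\infty$. Examples are $2^x$ and the Ackermann function. Add a function symbol $g$ on $\omega$, and let $\Gamma_g$ consist of $x<y\vdash g(x)<g(y)$ and all true sequents of the forms
\[
\vdash g(b)=c,\qquad\qquad b\le x\ \vdash\ s^K(g(x))\le g(s(x)),
\]
where $b,c$ are numerals and $K\in\N$. Let $H_k^g(n)$ be $H_k(n)$ with the pigeon indices ranging over $[0,g(n)+1]^k$. The holes are still $0,\dots,n$.

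\begin{theorem}\label{thm:fast}
For every such $g$ and every $k\ge1$, the sequent $H_k^g(n)$ has no proof schema in $\LKS$ extended by the initial sequents $\Gamma_g$.
\end{theorem}

\begin{proof}
Take $G,\D,n,p$ from Thm.~\ref{thm:model}, and now write $M=[0,n]$. A schema uses finitely many members of $\Gamma_g$. Choose $a\in\N$ greater than all numerals in them, with $g(a)>a$. We replace the point $a$ of $\N$ by a copy of $M$, and propagate this replacement along $g$.

\emph{The order.} The intervals $I_j=[g^j(a),g^j(a+1))$, for $j\ge0$, are disjoint, and $g(x)\in I_{j+1}$ exactly when $x\in I_j$. Partition $\N$ into \emph{cells}: the $I_j$, and singletons for the remaining points. Put
\[
G'=\{(m,x)\in M\times\N:\ m=0\text{ or }x\in\textstyle\bigcup_j I_j\}.
\]
Order $G'$ first by the cell of $x$, then by $m$, and then by $x$. This is a discrete order, in which a numeral $b\le a$ denotes $(0,b)$.

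Interpret $g$ by $g'(m,x)=(m,g(x))$. This map is strictly increasing. The points $(m,y)$ with $g(x)\le y<g(x+1)$ belong to $G'$ and lie in $[g'(m,x),g'(s(m,x)))$. So the increment of $g'$ at $(m,x)$ is at least that of $g$ at $x$, and the chosen members of $\Gamma_g$ hold.

\emph{The admissible class.} We use a decomposition in the style of Feferman and Vaught~\cite{FV}. Let $\D'$ consist of the relations on $G'$ which, as subsets of $M^e\times\N^e$, are finite unions of products $X\times Y$ with $X\in\D$ and $Y$ arbitrary. Such unions can be made disjoint. They are closed under Boolean operations, projection and sections, and they include the order and the graph of $g'$.

To find the least element of a non-empty set in $\D'$, first choose the least cell it meets. The values of $m$ that occur in this cell form a set in $\D$, so there is a least one. Then choose the least $x$.

For parity counters it suffices to treat a single product. Suppress the uncounted variables, so that $X\subseteq M$ and $Y\subseteq\N$. Let $\chi(m)\in\{0,1\}$ be a parity counter for $X$ in $\D$. If $x$ lies in the cell $I$ and $x_0=\min I$, assign to $(m,x)$ the value
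\[
\chi(s(n))\,|Y\cap[0,x_0)|\ +\ \chi(m)\,|Y\cap I|\ +\ \mathbf 1_X(m)\,|Y\cap[x_0,x)|\pmod 2 .
\]
This defines a relation in $\D'$, with value $0$ at the least element. The value increases by $\mathbf 1_X(m)\mathbf 1_Y(x)$ in each of the three successor steps: increasing $x$ within a cell, increasing $m$, and leaving a cell. For the last step at a point $x\in Y\setminus\bigcup_j I_j$, note that $X\subseteq\{0\}$, so $\chi(s(n))=\mathbf 1_X(0)$ by induction in $G$. Hence $\D'$ is admissible.

\emph{The injection.} Let $n'=(n,a)$. Every $(m,x)\le s(g'(n'))$ has $x\le g(a+1)$. Read each of these finitely many $x$ as a numeral in $M$. Then $(m,x)\mapsto p(m,x)$ injects $[0,s(g'(n'))]$ into $M$. Iterating $p$ gives an injection
\[
[0,s(g'(n'))]^k\ \longrightarrow\ M\times\{a\}\ \subseteq\ [0,n']
\]
with graph in $\D'$. Interpreting $\iota$, $t$ and $f$ as in Thm.~\ref{thm:poly} falsifies $H_k^g(n')$, and Lem.~\ref{lem:sound} completes the proof.
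\end{proof}

\section{Conclusion}\label{sec:concl}

The calculus $\LKS$ proves the infinitary pigeonhole principle and none of the finite forms $H_k$. For this calculus, the need to enrich the language after extracting the Herbrand sequent of NiA is therefore independent of resolution and of any particular refutation. It persists with arbitrary cuts and with polynomially many additional instances. Since $p$ is a bijection, the same model also shows that $\LKS$ cannot rule out a surjection from $[0,n]$ onto $[0,n]^2$ with $n>0$.

Some restriction on definitions is necessary. If recursive calls may change their parameters, one can define ``at least $j$ of the first $i$ pigeons lie in holes below $c$'', and the usual counting argument proves $H_1$. Unrestricted recursive definitions of functions permit the same argument. For $k\ge2$, our theorems treat $t$ as uninterpreted. They do not cover recursive definitions of the pigeon terms, which can encode arithmetic on indices.

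The main case left open is addition. Our pairing function is order preserving on each block, and addition would allow the lengths of the blocks to be compared. We do not know whether induction for all formulas in $+$, $<$ and $p$ refutes an injection $p\colon[0,n]^2\to[0,n]$ with $n>0$.

\appendix
\section{Proof of Lem.~\ref{lem:base}}\label{app}

(a) We eliminate quantifiers uniformly in all the structures described, which include $\N$. Negated atoms are equivalent to disjunctions of atoms. So it suffices to eliminate $\exists z$ from a conjunction of atoms.

An atom with $z$ on both sides has a fixed truth value. The other atoms involving $z$ give lower bounds, upper bounds and congruence conditions with a common modulus $m$. An equation counts as two bounds, and we add the lower bound $z\ge0$. Any $m$ consecutive points realize every residue modulo $m$. Hence, if there is a solution, there is one among the first $m$ points that satisfy all lower bounds.

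Each of these points has the form $y+c$, where $y$ is another variable or $0$, and $c$ belongs to a finite set of integers determined by the formula. Substitute these candidates and take the disjunction. For negative $c$, require $y\ge-c$, move the shift to the other side of each comparison, and adjust the residues. The result is quantifier-free. Quantifier-free sentences concern only numerals, so they have the same truth value in all these structures.

(b) First let $\bar z$ be a single variable $z$. By the elimination above, assume that $\varphi$ is quantifier-free. Finitely many points of the form $y+c$ then cut $[0,w]$ into intervals, possibly singletons, on each of which $\varphi$ depends only on $z$ modulo some fixed $m$. The order of these points and the admitted residues in each interval are determined by quantifier-free conditions on $\bar y,w$. The parity of the number of elements of a residue class in an interval is determined by the endpoints modulo $2m$. A finite case distinction gives the required formula.

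For tuples, proceed by induction on their length. The number of solutions $(z,\bar z')$ has the same parity as the number of those $z$ that have an odd number of extensions $\bar z'$. \qed

\end{document}
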